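\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf Near-optimal performance boosting of contracting systems\\ without the curse of state dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Performance boosting adds a learned input to a pre-stabilised nonlinear plant, in such a way that the closed-loop guarantees hold whatever is learned. This work determines how hard it is to find the best such input. We consider a known loop that contracts by a factor $\rho$, with measured state, $m$ boosting inputs confined to a box, and disturbances that are independent in time. The loss is an undiscounted average of Lipschitz, possibly nonconvex, stage losses. For fixed $m$ and $\rho$, we give a randomised design whose expected loss is within $\eps$ of the optimum over all causal boosting policies. It uses
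\[
\exp\Big((1+o(1))\,\frac{m\log^2(1/\eps)}{2\log(1/\rho)}\Big)
\]
evaluations of the model and the loss per time step, for every horizon and every dimension of the state and the disturbance. We prove that no method based on evaluations achieves a smaller leading term in the exponent in the worst case. For a fixed finite set of input values, the cost is polynomial in $1/\eps$. The design applies to the scheme of Ravasio et al.\ for constrained recurrent neural networks and retains its hard guarantees.
\end{abstract}

\section{INTRODUCTION}

A learned controller for a constrained nonlinear system should be stabilising, safe, and close to optimal. Stability can be built into the policy class: in performance boosting, a free stable operator acts on the disturbances reconstructed by an internal model~\cite{boost,tutorial}. Ravasio, Saccani, Farina and Ferrari-Trecate~\cite{source} also built in hard constraints, for disturbed plants modelled by recurrent neural networks (RNNs). Their base controller makes the loop incrementally stable, and their boosting input is projected onto a box. Noise-free constrained plants are treated in~\cite{safety}.

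Optimality is much less understood. The scheme in~\cite{source} trains a neural operator on a nonconvex loss, with no bound on the distance from the optimum or on the size of the network that is needed. Identified RNNs typically have few inputs and many states, so the dependence of such bounds on the state dimension is the main concern.

General results on stochastic control do not settle the matter. Deterministic dynamic programming has a cost exponential in the state dimension~\cite{chow}. Random grids avoid this under restrictive conditions on the transition density~\cite{rust,bray}; see~\cite{gss} for a recent planner that also shares samples between branches. Sparse sampling~\cite{kmn} is dimension-free, and multilevel Monte Carlo methods~\cite{giles} attain a polynomial cost for a fixed discount factor and finitely many inputs~\cite{beck}. Related multilevel bounds hold for a fixed number of nested stages~\cite{sen}. However, the usual reduction of an undiscounted problem produces an effective horizon of order $1/\eps$, for which the guarantees of~\cite{kmn,beck} are at least exponential in $1/\eps$.

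Incremental stability has been used to remove the state dimension from symbolic controller synthesis, by replacing the state with a list of recent inputs~\cite{corronc,zamani}. Such a list carries no information on the disturbances. For stochastic plants, the guaranteed precision is therefore limited by the noise level~\cite{zamani}.

In this work we show that contraction and the input box, which serve stability and safety in~\cite{source}, also allow global optimisation to any accuracy without the curse of state dimension. This holds for every law of the disturbances, provided that they are independent in time and the loss is a sum of Lipschitz stage losses.

\subsubsection*{Contributions}
In this setting, and for a fixed number of inputs and a fixed contraction factor, we prove the following.
(i) An $\eps$-optimal boosting policy can be designed and run with a number of evaluations per step that is quasi-polynomial in $1/\eps$ and independent of the horizon and of the state dimension. For a fixed finite input set, the number is polynomial (Theorem~\ref{thm:main}).
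(ii) The leading term of the quasi-polynomial exponent is optimal, including its constant. It is already necessary for deterministic disturbances, so randomness in any number of dimensions costs nothing to leading order. Contraction cannot be replaced by input-to-state stability (Theorem~\ref{thm:lower}).
(iii) For RNN plants and losses given by ReLU networks, there are near-optimal neural operators whose number of neurons grows linearly with that of the plant and the loss (Corollary~\ref{cor:net}). Further constraints can be enforced up to a small tolerance and failure probability, while competing with all policies that satisfy them (Corollary~\ref{cor:constr}).

The use of input lists comes from~\cite{corronc,zamani}. Storing older inputs with fewer digits follows the entropy estimates for exponentially decaying responses~\cite{zames}, and our multilevel recursion is a variant of the one in~\cite{beck}. Sharing scenarios between branches is standard for stagewise independent programs~\cite{pereira}. The new step is to join multilevel trees of logarithmic depth so that they share their leaf values exactly, and so that their errors add along the horizon instead of multiplying.

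\subsubsection*{Preliminaries}
Logarithms are natural unless a base is shown. We write $|\cdot|_\infty$ for the maximum norm of a vector, $|\A|$ for the cardinality of a set, and $\norm{Y}_q=(\E|Y|^q)^{1/q}$ for a real random variable $Y$. All maps and policies are measurable. As in~\cite{source}, an operator belongs to $\mathcal L_p$ if it is causal and maps $\ell_p$ into $\ell_p$. We use the following case of Rio's inequality~\cite{rio}: independent centred random variables with finite $q$-th moments satisfy
\begin{equation}\label{eq:rio}
\Big\|\sum_iY_i\Big\|_q^2\le(q-1)\sum_i\norm{Y_i}_q^2,\qquad q\ge2.
\end{equation}

\section{PROBLEM STATEMENT}

\subsection{The plant model}
Let $x\in\R^n$ and $\Delta u\in\R^m$ be the deviations of the state and the input from an equilibrium. The pre-stabilised RNN of~\cite{source} is
\begin{equation}\label{eq:rnn}
\begin{aligned}
x(k+1)&=A_xx(k)+B_u\Delta u(k)+B_\sigma\big[\sigma\big(\bar v+\tilde Ax(k)+\tilde B\Delta u(k)\big)-\sigma(\bar v)\big]+w(k),\\
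\Delta u(k)&=Kx(k)+G_{\rm b}^{-1}a(k).
\end{aligned}
\end{equation}
Here $\sigma$ consists of $\nu$ sigmoids, $K$ is the base gain, and $w(k)$ lies in an ellipsoid $\W$. The diagonal matrix $G_{\rm b}$ scales the boosting input so that $a(k)\in[-1,1]^m$. The state is measured, so the internal model recovers $w(k-1)$ at time $k$.

Our results hold for any system
\begin{equation}\label{eq:plant}
x(k+1)=F(x(k),a(k),w(k)),\qquad a(k)\in[-1,1]^m,\quad w(k)\in\W,
\end{equation}
in which $x(0)$ and $w(0),\dots,w(k-1)$ are known at time $k$, under the following assumptions.

\begin{ass}\label{ass:contr}
There are a norm $\norm\cdot$ with closed unit ball $\X$ and a number $\rho\in(0,1)$ such that $F$ maps $\X\times[-1,1]^m\times\W$ into $\X$ and, on this set,
\begin{equation}\label{eq:contr}
\norm{F(x,a,w)-F(x',a',w)}\le\rho\norm{x-x'}+|a-a'|_\infty .
\end{equation}
\end{ass}

\begin{ass}\label{ass:noise}
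The disturbances $w(k)$ are independent, and their laws $\mu_k$ on $\W$ can be sampled.
\end{ass}

No density is required. Assumption~\ref{ass:contr} is supplied by the base design of~\cite[Corollary~1]{source}. When its matrix inequalities are feasible, that design returns $K$, $P_{\rm s}\succ0$ and $\gamma_{\rm s}$ such that the ellipsoid $\{x:x^\top P_{\rm s}x\le\gamma_{\rm s}\}$ is invariant for all $a\in[-1,1]^m$ and $w\in\W$. The input and output constraints hold on this ellipsoid. By~\cite[Proposition~2]{source}, trajectories starting in it satisfy $\mathbf x,\Delta\mathbf u\in\ell_p$ whenever $\mathbf a,\mathbf w\in\ell_p$.

\begin{lemma}\label{lem:lmi}
Under the conditions of~\cite[Corollary~1]{source}, system~\eqref{eq:rnn} satisfies Assumption~\ref{ass:contr} with $\norm x^2=x^\top P_{\rm s}x/\gamma_{\rm s}$ and any $\rho\in(0,1)$ such that $\rho^2\ge1-1/\gamma_{\rm s}$. \hfill$\square$
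\end{lemma}

All proofs are collected in the Appendix.

\subsection{The control problem}
Let $\mathbb A$ be either the box $[-1,1]^m$ or a finite subset of it. A policy $\pi$ chooses $a(k)\in\mathbb A$ as a function of $x(0),w(0),\dots,w(k-1)$. Given $x(0)\in\X$ and a horizon $T$, set
\begin{equation}\label{eq:problem}
J(\pi)=\frac1T\,\E\sum_{k=0}^{T-1}L_k(x(k),a(k)),\qquad J^\star=\inf_\pi J(\pi).
\end{equation}

\begin{ass}\label{ass:loss}
Each $L_k$ maps $\X\times[-1,1]^m$ into $[0,1]$ and satisfies
\[
|L_k(x,a)-L_k(x',a')|\le\norm{x-x'}+|a-a'|_\infty.
\]
\end{ass}

Losses with a common Lipschitz constant $c$ take this form after a shift and a division by $4c$. Accuracy is always measured in these units. Penalties on input increments can be included by appending a small multiple of the previous input to the state.

We set $a(k)=0$ for $k\ge T$. Every policy then defines an operator in $\mathcal L_p$ acting on $\mathbf w_{\rm e}=(x(0),w(0),w(1),\dots)$. Hence, for $\mathbb A=[-1,1]^m$, the value $J^\star$ is the optimum over the whole infinite-dimensional class of projected operators in~\cite{source}.

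A randomly designed policy $\hat\pi$ is called \emph{$\eps$-optimal} if $\E J(\hat\pi)\le J^\star+\eps$, where the expectation is over the design. An \emph{operation} is an evaluation of $F$ or $L_k$, a draw from some $\mu_k$, a table access, or an arithmetic operation or comparison on real numbers. For~\eqref{eq:rnn}, an evaluation of $F$ has a cost polynomial in $n$, $m$ and $\nu$.

\subsection{Proposed control scheme}
The base controller and the internal model are left unchanged. The boosting operator keeps the last $H=O(\log(1/\eps))$ disturbances exactly, together with a rounded record of its own last $H$ outputs. It minimises an estimate of the cost-to-go over a finite list of inputs. This estimate is obtained from scenario trees drawn offline. Neither the state nor the disturbance is ever placed on a grid.

\section{FINITE-MEMORY MODEL DESIGN}

Fix $\eps\in(0,1/4]$, and let $H$ be the least positive integer such that
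\begin{equation}\label{eq:H}
\theta:=(H+2)\rho^H\le\eps/4 .
\end{equation}
If $\mathbb A=[-1,1]^m$, set $b_j=\lceil(H+1-j)\log_2(1/\rho)\rceil$ for $j=1,\dots,H$. Let $[a]_j$ be obtained by rounding each component of $a$ down to a multiple of $2^{-b_j}$, and let $\A_j\subset\mathbb A$ be the set of rounded values. If $\mathbb A$ is finite, set $[a]_j=a$ and $\A_j=\mathbb A$. In both cases $[[a]_j]_{j+1}=[a]_{j+1}$. Define
\[
\A=\A_1,\qquad \Z=\A_1\times\dots\times\A_H,\qquad N=|\Z| .
\]

We treat the initial state as a special disturbance. Let $\bar\W$ be the disjoint union of $\W$ and a copy of $\X$, and put $F(x,a,e)=e$ when $e$ belongs to this copy. Inequality~\eqref{eq:contr} remains valid. For $k<0$, let $x(k)=x(0)$, let $w(k)$ be the copy of $x(0)$, and let $a(k)$ be a fixed element of $\mathbb A$. Then~\eqref{eq:plant} also holds at negative times.

The memory of the controller is $s(k)=(\omega(k),\alpha(k))\in\bar\W^H\times\Z$, where
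\[
\omega(k)=\big(w(k-1),\dots,w(k-H)\big),\qquad
\alpha(k)=\big([a(k-1)]_1,\dots,[a(k-H)]_H\big).
\]
We call $\omega$ the \emph{window} and $\alpha$ the \emph{record}. They evolve according to $s(k+1)=G(s(k),[a(k)]_1,w(k))$, with
\begin{equation}\label{eq:G}
G(s,a,w)=\big((w,\omega_1,\dots,\omega_{H-1}),\,g(\alpha,a)\big),\qquad
g(\alpha,a)=\big(a,[\alpha_1]_2,\dots,[\alpha_{H-1}]_H\big).
\end{equation}
Given $s$, set $z_H=0$ and $z_{j-1}=F(z_j,\alpha_j,\omega_j)$ for $j=H,\dots,1$. Define
\[
\hat x(s)=z_0\in\X,\qquad c_k(s,a)=L_k(\hat x(s),a).
\]

\begin{lemma}\label{lem:window}
Under Assumptions~\ref{ass:contr} and~\ref{ass:loss}, every trajectory with $x(0)\in\X$ satisfies
\[
\norm{x(k)-\hat x(s(k))}+|a(k)-[a(k)]_1|_\infty\le\theta ,
\]
and hence $|L_k(x(k),a(k))-c_k(s(k),[a(k)]_1)|\le\theta$. If $\mathbb A=[-1,1]^m$, then
\[
|\A|\le(5\rho^{-H})^m,\qquad N\le5^{mH}\rho^{-mH(H+1)/2}.
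\]
\end{lemma}

We divide the horizon into \emph{epochs} of $R$ steps, the last one possibly shorter. On an epoch $\{k_0,\dots,k_1-1\}$, the Bellman recursion of the finite-memory model is $V_{k_1}=0$ and
\begin{equation}\label{eq:bellman}
Q_k(s,a)=c_k(s,a)+\int V_{k+1}(G(s,a,w))\,\mu_k(dw),\qquad V_k(s)=\min_{a\in\A}Q_k(s,a).
\end{equation}
These functions take values in $[0,R]$. The next lemma bounds the price of treating epochs separately.

\begin{lemma}\label{lem:span}
For all $k$, $s$ and $s'$, it holds that $|V_k(s)-V_k(s')|\le H$. \hfill$\square$
\end{lemma}

\section{PERFORMANCE-BOOSTING DESIGN}

Recursion~\eqref{eq:bellman} still involves a continuous window of arbitrary dimension and $R$ nested expectations, where $R$ will be of order $H/\eps$. We first approximate $H$ of these expectations and then join the approximations.

\subsection{The multilevel scenario trees}
Fix $t\le k_1$ and a function $\phi:\bar\W^H\times\Z\to[0,R]$. Let $Q_k^\phi$ and $V_k^\phi$, for $k_0\le k<t$, be given by~\eqref{eq:bellman} with terminal value $V_t^\phi=\phi$. We define random functions with an accuracy level $l\ge-1$. Set $U_{k,-1}=0$ for all $k$, and $U_{t,l}=\phi$ for $l\ge0$. For $k<t$ and $l\ge0$, set
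\begin{equation}\label{eq:ml}
\begin{aligned}
Y_{k,l}(s,a)&=c_k(s,a)+\sum_{j=0}^l\frac1{8^{l-j}}\sum_{i=1}^{8^{l-j}}
\big(U^{ji}_{k+1,j}-\tilde U^{ji}_{k+1,j-1}\big)\big(G(s,a,w^{ji})\big),\\
U_{k,l}(s)&=\min_{a\in\A}Y_{k,l}(s,a).
\end{aligned}
\end{equation}
Here $w^{ji}\sim\mu_k$, the functions $U^{ji}$ and $\tilde U^{ji}$ are copies of the indicated random functions, and all these objects are independent. The samples form a tree of depth $t-k$ whose edges are labelled by disturbances. The same tree serves all $s$, $a$ and $\phi$.

\begin{lemma}\label{lem:ml}
Let $q=\max\{2,\log_2|\A|\}$ and $\kappa=20\sqrt q$. The tree of $Y_{k,l}$ has at most $4^{t-k}16^l$ nodes and, for all $s$ and $a$,
\[
\norm{Y_{k,l}(s,a)-Q_k^\phi(s,a)}_q\le\tfrac12R\,\kappa^{t-k}2^{-l}.
\]
\end{lemma}

\subsection{Joining the trees}
At depth $H$, the window consists only of the labels on the path from the root. It depends neither on the inputs nor on the window at the root. The leaf values can therefore be computed once and reused for every root window.

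Given $\eta\in(0,1/2]$, set $\eta_0=\eta/(2R)$. Let $l$ be the least integer with $R\kappa^H2^{-l}\le\eta_0$, and let $D$ be the least odd integer with $D\ge8\log(RN|\A|/\eta_0)$. On each epoch we proceed as follows.\smallskip

\noindent\textit{Step 1:} For each $k$, set $t(k)=\min\{k+H,k_1\}$. Draw a forest of $D$ trees of level $l$ from time $k$ to time $t(k)$. All trees are independent of each other and of the disturbances that will act on the plant.\smallskip

\noindent\textit{Step 2:} Set $\hat V_{k_1}=0$. For $k=k_1-1,\dots,k_0$, define $\hat Q_k(s,a)$ as the median of the $D$ values $Y_{k,l}(s,a)$ obtained with $\phi=\hat V_{t(k)}$, clipped to $[0,R]$. Define $\hat V_k(s)=\min_a\hat Q_k(s,a)$.\smallskip

\noindent\textit{Step 3 (offline):} In the same order, compute and store $\hat V_{t(k)}(\omega,\alpha)$ for every leaf window $\omega$ of forest $k$ and every $\alpha\in\Z$. Nothing needs to be stored if $t(k)=k_1$.\smallskip

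\noindent\textit{Step 4 (online):} Breaking ties in a fixed order, apply
\begin{equation}\label{eq:policy}
a(k)\in\arg\min_{a\in\A}\hat Q_k(s(k),a).
\end{equation}

\begin{proposition}\label{prop:join}
Let Assumption~\ref{ass:noise} hold, and let the $c_k$ be any functions with values in $[0,1]$ that can be evaluated in $O(H)$ operations. For every $k$ and every window $\omega$,
\begin{equation}\label{eq:err}
\E\max_{\alpha\in\Z,\,a\in\A}\big|\hat Q_k(\omega,\alpha,a)-Q_k(\omega,\alpha,a)\big|\le\eta .
\end{equation}
The offline and online work for each $k$ is at most $N|\A|\,q^{CH}(R/\eta)^C$ operations, where $C$ is an absolute constant. \hfill$\square$
\end{proposition}

Estimator~\eqref{eq:ml} has signed weights and can amplify perturbations of its leaf values. The proof avoids this by comparing each forest with the exact recursion applied to the \emph{estimated} terminal function. Earlier errors then pass only through the exact recursion. That recursion does not increase the error measured in~\eqref{eq:err}, because the inputs have no influence on the law of the window.

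\subsection{Main results}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:contr}--\ref{ass:loss} hold, and let $T\ge1$ and $\eps\in(0,1/4]$. With $R=\lceil4H/\eps\rceil$ and $\eta=\eps/8$, policy~\eqref{eq:policy} is $\eps$-optimal for every $x(0)\in\X$. It requires at most $T\Gamma$ operations offline and $\Gamma$ operations per step online, where $\Gamma$ does not depend on $T$, $n$, $\W$ or the laws $\mu_k$. Moreover, the following statements hold.\smallskip\\
\textbf{(i)} If $\mathbb A=[-1,1]^m$, then, with $c$ depending only on $m$ and $\rho$,
\begin{equation}\label{eq:Gamma}
\log\Gamma\le\frac{m\log^2(1/\eps)}{2\log(1/\rho)}+c\log(1/\eps)\log\log(1/\eps).
\end{equation}
\textbf{(ii)} If $\mathbb A$ is finite, then $\Gamma\le\eps^{-c}$, with $c$ depending only on $|\mathbb A|$ and $\rho$.\smallskip\\
\textbf{(iii)} Consider~\eqref{eq:rnn} under the conditions of~\cite[Corollary~1]{source}. For every outcome of the design, every $x(0)\in\X$ and every disturbance sequence in $\W$, the input and output constraints hold at all times. If $\mathbf w\in\ell_p$, then $\mathbf x,\Delta\mathbf u\in\ell_p$. \hfill$\square$
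\end{theorem}

In view of Lemma~\ref{lem:lmi}, the number of operations needed for an RNN is thus bounded in terms of the normalised accuracy, the number of inputs, and the scalar $\gamma_{\rm s}$ of the base design. The numbers of states and neurons affect only the cost of a single evaluation.

\begin{remark}
If $L_k$ and $\mu_k$ do not depend on $k$, all complete epochs can share the same forests, since the proof uses no independence between the forests of different epochs. The offline work is then at most $2R\Gamma$ for every $T$. \hfill$\square$
\end{remark}

\subsection{Neural operators and further constraints}
Policy~\eqref{eq:policy} is discontinuous, whereas the operators trained in~\cite{source} are neural networks. The same bound applies to the size of a neural operator. Below, a feedforward network may have affine connections between any two layers.

\begin{corollary}\label{cor:net}
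Consider~\eqref{eq:rnn} under Assumptions~\ref{ass:contr}--\ref{ass:loss}, with $\mathbb A=[-1,1]^m$. Let each $L_k$ be a ReLU network with at most $\nu_L$ neurons, and let $x(0)$ have a given law on $\X$, independent of $\mathbf w$. There is a causal feedforward network $\mathcal M:\mathbf w_{\rm e}\mapsto\mathbf a$, made of ReLUs and the sigmoids of the plant, whose outputs always lie in $\mathbb A$ and which satisfies
\[
\E_{x(0)}J(\mathcal M)\le\E_{x(0)}J^\star+2\eps .
\]
It has at most $T\Gamma(\nu+\nu_L+1)$ neurons, with $\Gamma$ of the form~\eqref{eq:Gamma}. \hfill$\square$
\end{corollary}

The box in~\cite{source} is chosen so small that every boosting input is safe, and this can exclude good regulators. If contraction holds for a larger box, the constraints can instead be left to the boosting layer, at the price of a probabilistic guarantee.

\begin{corollary}\label{cor:constr}
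Let Assumptions~\ref{ass:contr}--\ref{ass:loss} hold with $\mathbb A=[-1,1]^m$, and let $\delta\in(0,1)$. Let the real functions $h_k$ satisfy the Lipschitz bound of Assumption~\ref{ass:loss}, each evaluation counting as one operation. There is a randomised design $\hat\pi$ with the following property. For every $x(0)\in\X$ and every policy $\pi$ that ensures $h_k(x(k),a(k))\le0$ almost surely for all $k<T$,
\[
\E J(\hat\pi)\le J(\pi)+\eps,\qquad
\mathbb P_{\hat\pi}\Big(\max_{k<T}h_k(x(k),a(k))>\eps\Big)\le\delta .
\]
The probability is over the design and the disturbances. The work per step is at most $\Gamma\,(T/\delta)^{2C}$, with $\Gamma$ of the form~\eqref{eq:Gamma}. \hfill$\square$
\end{corollary}

For example, suppose that the RNN is globally contracting in open loop and that its input constraint set is a box. Let $a$ range over that whole box, take for $\X$ a sufficiently large ball, and let the $h_k$ describe the output constraints. The comparison then includes every feasible regulator, from every initial state in $\X$ at which one exists.

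\section{LOWER BOUNDS}

The next theorem shows that~\eqref{eq:Gamma} reflects the problem and not the method. Throughout, $\mathbb A=[-1,1]^m$. Evaluations are counted in the worst case, offline and online together.

\begin{theorem}\label{thm:lower}
\textbf{(i)} Fix $m$ and $\rho$. There is $c>0$ such that, for all sufficiently small $\eps$, the following holds for some $T_\eps=O(\log(1/\eps))$ and every $T\ge T_\eps$. There are a linear plant, an i.i.d.\ disturbance and a family of time-invariant losses, satisfying Assumptions~\ref{ass:contr}--\ref{ass:loss} in the Euclidean norm, on which every $\eps$-optimal randomised method needs at least
\begin{equation}\label{eq:lower}
T\exp\Big(\frac{m\log^2(1/\eps)}{2\log(1/\rho)}-c\log(1/\eps)\log\log(1/\eps)\Big)
\end{equation}
evaluations of the loss. The method may know the plant and the disturbance law, and evaluations may also return derivatives. For $T=T_\eps$, the disturbance can be taken deterministic.\smallskip\\
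\textbf{(ii)} Fix $\rho$ and let $m=1$. Assume that 3-SAT with $v$ variables has no bounded-error algorithm running in time $2^{o(v)}$, which is the randomised form of the exponential time hypothesis~\cite{eth}. Then no randomised algorithm computes $\eps$-optimal inputs in time $(bT)^{O(1)}\exp(o(\log^2(1/\eps)))$ for all $\tanh$ networks~\eqref{eq:rnn} satisfying Assumptions~\ref{ass:contr}--\ref{ass:loss} with rational data of bit size $b$. This holds even for affine losses and a constant disturbance.\smallskip\\
\textbf{(iii)} For every $n$ there is a disturbance-free system~\eqref{eq:plant} with $m=1$ that satisfies $\norm{F(x,a)}\le|a|$ and satisfies~\eqref{eq:contr} with $\rho=1$, and has the following property. For $T=4n$, every method that is $\frac14$-optimal for all losses satisfying Assumption~\ref{ass:loss}, and accesses them only through their values, needs at least $2^{n-1}/n-4n$ evaluations. \hfill$\square$
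\end{theorem}

Statement (i) and Theorem~\ref{thm:main} identify the leading term of the worst-case log-complexity per step. Statement (ii) shows that, under a standard hypothesis, access to the weights of the RNN does not change its order. In (iii), the state returns to the origin in one step whenever the input vanishes. Thus input-to-state stability alone does not remove the curse of dimension.

\section*{CONCLUSIONS}
For a contracting loop with independent disturbances and additive Lipschitz losses, the worst-case cost of near-optimal performance boosting is, to leading order in the exponent, the number of input histories that the plant can distinguish. The dimensions of the state and of the disturbance do not enter this count, and the hard guarantees of~\cite{source} are preserved.

These are complexity results. The constants are large, the bound is exponential in $m$ and deteriorates as $\rho\to1$, and the design has not been tested numerically. We make no claim that gradient descent finds the networks of Corollary~\ref{cor:net}. General temporal dependence of the disturbances and noisy output feedback remain outside the analysis.

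\section{Appendix: Proof of the main results}

\noindent\textbf{Proof of Lemma~\ref{lem:lmi}.}
Invariance is part of~\cite[Corollary~1]{source}, whose notation and conditions (7a)--(7g) we use in this proof. Take two pairs $(x,a)$ in $\X\times[-1,1]^m$ and a common $w$. Denote by $d_x$, $d_x^+$, $d_a$, $d_v$ and $d_q$ the differences of the states, the successors, the boosting inputs, the neuron inputs $v$, and the values $v-\sigma(v)$. Let $d_{\rm s}=(0,G_{\rm b}^{-1}d_a)$. The Schur complement of (7a), evaluated at $(P_{\rm s}d_x,U_{\rm s}^{-1}d_q,d_{\rm s})$, gives
\[
(d_x^+)^\top P_{\rm s}d_x^+\le d_x^\top(P_{\rm s}-P_{\rm s}\tilde Q_{\rm s,x}P_{\rm s})d_x+d_{\rm s}^\top Q_{{\rm s},w_{\rm s}}d_{\rm s}-2d_q^\top U_{\rm s}^{-1}(d_v-H_{\rm s}d_q).
\]
By (7d) and (7g), both inputs of neuron $i$ lie in an interval on which $v_i-\sigma_i(v_i)$ has slope in $[0,1/h_{{\rm s},i}]$. Hence $d_q^\top U_{\rm s}^{-1}(d_v-H_{\rm s}d_q)\ge0$. By (7c), $P_{\rm s}\tilde Q_{\rm s,x}P_{\rm s}\succeq P_{\rm s}/\gamma_{\rm s}$. By (7b), the middle term is at most $d_a^\top d_a/(2m)$. Therefore
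\[
\norm{d_x^+}^2\le(1-1/\gamma_{\rm s})\norm{d_x}^2+|d_a|_\infty^2/(2\gamma_{\rm s}).
\]
Finally, $Q_{\rm s}\succeq\tilde Q_{\rm s,x}\succeq Q_{\rm s}/\gamma_{\rm s}$ gives $\gamma_{\rm s}\ge1$, and~\eqref{eq:contr} follows by taking square roots. \done

\noindent\textbf{Proof of Lemma~\ref{lem:window}.}
Rounding satisfies $|a-[a]_j|_\infty\le\rho^{H+1-j}$. Put $e_j=\norm{x(k-j)-z_j}$. Then $e_H\le1$ and, by~\eqref{eq:contr}, $e_{j-1}\le\rho e_j+\rho^{H+1-j}$. Thus
\[
e_0\le\rho^H+\sum_{j=1}^H\rho^{j-1}\rho^{H+1-j}=(H+1)\rho^H.
\]
Adding $|a(k)-[a(k)]_1|_\infty\le\rho^H$ proves the first claim. The counts follow from $|\A_j|=(2^{b_j+1}+1)^m\le(5\rho^{-(H+1-j)})^m$. \done

\noindent\textbf{Proof of Lemma~\ref{lem:span}.}
We show by backward induction on $k$ that $|V_k(s)-V_k(s')|\le H-i$ whenever the windows and the records of $s$ and $s'$ agree in their first $i$ entries. This is clear if $k=k_1$ or $i=H$. Otherwise, for common $a$ and $w$, the stage costs differ by at most $1$, and the successors~\eqref{eq:G} agree in their first $i+1$ entries. Hence $|Q_k(s,a)-Q_k(s',a)|\le1+(H-i-1)$, and minimising over $a$ completes the induction. Take $i=0$. \done

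\noindent\textbf{Proof of Lemma~\ref{lem:ml}.}
We use induction on $d=t-k$ and prove in addition that
\begin{equation}\label{eq:ind}
\norm{U_{k,l}(s)-V_k^\phi(s)}_q\le R\kappa^d2^{-l}\qquad\text{for all }s\text{ and }l\ge-1.
\end{equation}
For $l=-1$ this holds because $0\le V_k^\phi\le2R$. For $d=0$ and $l\ge0$ the error is zero. Let $d\ge1$, $l\ge0$ and $B=R\kappa^{d-1}$.

The expectations in~\eqref{eq:ml} telescope, so
\[
\E Y_{k,l}(s,a)=c_k(s,a)+\int\E U_{k+1,l}(G(s,a,w))\,\mu_k(dw).
\]
By~\eqref{eq:ind}, this differs from $Q_k^\phi(s,a)$ by at most $B2^{-l}$.

Given $w^{ji}$, both terms of the summand $(j,i)$ estimate $V_{k+1}^\phi$ at the same point. The summand therefore has $L^q$ norm at most $B2^{-j}+B2^{-j+1}=3B2^{-j}$, and at most $6B2^{-j}$ after centring. The summands are independent, so~\eqref{eq:rio} yields
\[
\norm{Y_{k,l}(s,a)-\E Y_{k,l}(s,a)}_q^2\le36qB^2\sum_{j=0}^l4^{-j}8^{j-l}\le72qB^24^{-l}.
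\]
Since $1+\sqrt{72q}\le10\sqrt q=\kappa/2$, the bound on $Y_{k,l}$ follows. Moreover,
\[
|U_{k,l}(s)-V_k^\phi(s)|^q\le\sum_{a\in\A}|Y_{k,l}(s,a)-Q_k^\phi(s,a)|^q
\]
and $|\A|^{1/q}\le2$, which proves~\eqref{eq:ind}.

A tree of depth zero has one node. A tree of depth $d$ and level $l$ has at most
\[
1+\sum_{j=0}^l8^{l-j}\,4^{d-1}(16^j+16^{j-1})\le1+\tfrac{17}{8}\,4^{d-1}16^l\le4^d16^l
\]
nodes. \done

\noindent\textbf{Proof of Proposition~\ref{prop:join}.}
Let $e_k$ be the supremum over $\omega$ of the left side of~\eqref{eq:err}, and let $e_{k_1}=0$. Fix $k$ and $\omega$, and put $t=t(k)$ and $\phi=\hat V_t$.

The function $\phi$ depends only on forests with index at least $t$, so it is independent of forest $k$. Condition on those forests. By Lemma~\ref{lem:ml} and Markov's inequality, for each $(\alpha,a)$ a single tree misses $Q_k^\phi(\omega,\alpha,a)$ by more than $\eta_0$ with probability at most $2^{-q}\le1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-D/8}$. Hence, outside an event of probability at most $N|\A|e^{-D/8}\le\eta_0/R$, all the medians are within $\eta_0$ of $Q_k^\phi$. Since $Q_k\in[0,R]$, clipping does not increase the distance from $Q_k$ and makes it at most $R$. It follows that
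\begin{equation}\label{eq:one}
\E\max_{\alpha,a}|\hat Q_k-Q_k|(\omega,\alpha,a)\le2\eta_0+\E\max_{\alpha,a}|Q_k^\phi-Q_k|(\omega,\alpha,a).
\end{equation}

Let $\omega'$ be the window obtained from $\omega$ by shifting in fresh independent samples of $\mu_k,\dots,\mu_{t-1}$. The window update in~\eqref{eq:G} involves neither $\alpha$ nor $a$. Applying~\eqref{eq:bellman} $t-k$ times therefore gives
\[
\max_{\alpha,a}|Q_k^\phi-Q_k|(\omega,\alpha,a)\le\E_{\omega'}\max_{\alpha'}|\phi-V_t|(\omega',\alpha').
\]
By Fubini's theorem, the expectation of the right side over the forests is at most $e_t$. Together with~\eqref{eq:one}, this gives $e_k\le2\eta_0+e_{t(k)}$. Hence $e_k\le2\eta_0R=\eta$.

We now count operations. A forest has at most $\Lambda=D\,4^H16^l$ nodes. Given the root window, each node has a single window, determined by its path. Starting from the stored leaf values, one pass towards the root computes~\eqref{eq:ml} at each node for all $(\alpha,a)$. This evaluates $\hat Q_k(\omega,\cdot,\cdot)$ in $O(\Lambda N|\A|H)$ operations, which covers Step~4.

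If $t(k)<k_1$, forest $k$ has depth exactly $H$, so its leaf windows do not depend on the root window. Step~3 then takes one pass through forest $t(k)$ for each leaf of forest $k$, that is, $O(\Lambda^2N|\A|H)$ operations. Finally, $2^l\le4R^2\kappa^H/\eta$ and $N\le|\A|^H\le2^{qH}$. Thus $\log\Lambda=O(H\log q+\log(R/\eta))$ with an absolute constant, which proves the bound. \done

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Consider any causal inputs with values in $\A$, possibly depending on the forests. Since $w(k)$ is independent of the past and of the forests, recursion~\eqref{eq:bellman} telescopes on each epoch to
\begin{equation}\label{eq:tele}
\E\sum_{k=k_0}^{k_1-1}c_k(s(k),a(k))=\E V_{k_0}(s(k_0))+\sum_{k=k_0}^{k_1-1}\E\big[Q_k(s(k),a(k))-V_k(s(k))\big].
\end{equation}
Every term of the last sum is nonnegative. Under~\eqref{eq:policy}, it is at most
\begin{equation}\label{eq:greedy}
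2\,\E\max_{\alpha,a}|\hat Q_k-Q_k|(\omega(k),\alpha,a)\le2\eta .
\end{equation}
Here we used~\eqref{eq:err} and the independence of $\omega(k)$ from the forests. The record $\alpha(k)$ does depend on the forests, but it is covered by the maximum.

Let $\pi$ be any policy. Apply~\eqref{eq:tele} to the policy $\hat\pi$ in~\eqref{eq:policy} and to the rounded inputs $[a(k)]_1$ of $\pi$. The two values $V_{k_0}(s(k_0))$ coincide in the first epoch. By Lemma~\ref{lem:span}, they differ by at most $H$ in each later epoch, and there are at most $T/R$ later epochs. Applying Lemma~\ref{lem:window} to both policies gives
\[
\E J(\hat\pi)\le J(\pi)+2\theta+2\eta+H/R\le J(\pi)+\eps .
\]
This proves $\eps$-optimality. By Proposition~\ref{prop:join}, we may take $\Gamma=N|\A|q^{CH}(R/\eta)^C$. From~\eqref{eq:H},
\[
H\le\frac{\log(1/\eps)+\log\log(1/\eps)+O(1)}{\log(1/\rho)},\qquad \log(R/\eta)=O(\log(1/\eps)),
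\]
with constants depending only on $\rho$.

\emph{(i)} By Lemma~\ref{lem:window}, $q=O(H)$ and $\log(N|\A|)\le\frac m2H^2\log(1/\rho)+O(H)$. Substitution gives~\eqref{eq:Gamma}.

\emph{(ii)} Here $q$ is constant and $N|\A|=|\mathbb A|^{H+1}$, so $\log\Gamma=O(\log(1/\eps))$.

\emph{(iii)} For every outcome, $a(k)\in[-1,1]^m$ for all $k$, and $a(k)=0$ for $k\ge T$. The claims follow from~\cite[Corollary~1 and Proposition~2]{source}, as recalled before Lemma~\ref{lem:lmi}. \done

\noindent\textbf{Proof of Corollary~\ref{cor:net}.}
Let $\zeta_a$, $a\in\A$, be independent and uniform on $[0,\eps/4]$, and put $\tilde Q_k(\alpha,a)=\hat Q_k(\omega(k),\alpha,a)+\zeta_a$. Minimising $\tilde Q_k$ instead of $\hat Q_k$ adds at most $\eps/4$ to the bound~\eqref{eq:greedy}. Almost surely, the minimiser is unique for all $k$ and $\alpha$.

For fixed forests and offsets, the stored leaf values are constants. All the values $\tilde Q_k(\alpha,a)$ are computed from $x(0),w(0),\dots,w(k-1)$ by copies of the plant and the losses, affine maps, minima and maxima. Medians are obtained by sorting, and a minimum or maximum of two numbers takes one ReLU.

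Let $\chi_0$ be the indicator of $\alpha(0)$. For $\tau>0$, define
\[
p_k(\alpha,a)=\min\Big\{\chi_k(\alpha),\ \max\Big\{0,\ \tau^{-1}\min_{a'\ne a}\big(\tilde Q_k(\alpha,a')-\tilde Q_k(\alpha,a)\big)\Big\}\Big\},
\]
\[
a(k)=\sum_{\alpha,a}p_k(\alpha,a)\,a,\qquad
\chi_{k+1}(\alpha')=\sum_{g(\alpha,a)=\alpha'}p_k(\alpha,a).
\]
By induction, at most one $p_k(\alpha,a)$ is nonzero, and it is at most $1$. Hence $a(k)\in[-1,1]^m$ always. Almost surely, for all sufficiently small $\tau$, these inputs coincide on the whole horizon with those obtained by minimising $\tilde Q_k$. By dominated convergence, some $\tau$ gives an expected excess loss of at most $2\eps$. Some realisation of the forests and offsets does at least as well.

Each step uses $O\big(N|\A|(\Lambda(H\nu+\nu_L+1)+D^2+|\A|)\big)$ neurons, which has the stated form. \done

\noindent\textbf{Proof of Corollary~\ref{cor:constr}.}
Let $I_k(s,a)$ be the indicator of $h_k(\hat x(s),a)>\theta$, and let $\lambda=2T/\delta$. Apply Proposition~\ref{prop:join} with a single epoch, $R=T$, stage costs $(c_k+\lambda I_k)/(1+\lambda)$, and $\eta=\eps/(8(1+\lambda))$. Since $R/\eta\le24T^2/(\delta\eps)$, the work is as stated.

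By Lemma~\ref{lem:window}, the indicators vanish almost surely along the rounded inputs of $\pi$. Hence~\eqref{eq:tele} and~\eqref{eq:greedy} give
\[
\E_{\hat\pi}\sum_{k<T}(c_k+\lambda I_k)\le T\big(J(\pi)+\theta+\eps/4\big)\le2T .
\]
Dropping the indicators yields $\E J(\hat\pi)\le J(\pi)+2\theta+\eps/4\le J(\pi)+\eps$. Dropping the $c_k$ shows that, with probability at least $1-\delta$, all the indicators vanish. On that event, $h_k(x(k),a(k))\le2\theta\le\eps$ for all $k<T$. \done

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
In all three constructions $x(0)=0$, and the symbol $H$ is defined afresh where it is used.

\emph{(i)} Let $\beta=(1-\rho)/(2\sqrt m)$, and let $H$ be the largest integer with $\beta\rho^H\ge16H\eps$. Then
\begin{equation}\label{eq:Hlow}
H=\frac{\log(1/\eps)-\log\log(1/\eps)+O(1)}{\log(1/\rho)} .
\end{equation}
Put $r=\beta\rho^H/4$, so that $\eps\le r/(4H)$. Put also $T_\eps=2H+4$ and $n_d=4HT$.

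The state consists of $z=(z_1,\dots,z_H)$, with $z_j\in\R^m$, and of $d_0,\dots,d_H\in\R^{n_d}$. The dynamics are
\[
z_1^+=\beta a,\qquad z_{j+1}^+=\rho z_j,\qquad d_0^+=\beta\mathrm e_{i(k)},\qquad d_{j+1}^+=\rho d_j .
\]
Here the $\mathrm e_i$ are the coordinate vectors, the indices $i(k)$ are independent and uniform on $\{1,\dots,n_d\}$, and $\beta\mathrm e_{i(k)}$ is the additive disturbance. The state matrix has norm $\rho$. The input and disturbance terms each have norm at most $(1-\rho)/2$. Thus Assumption~\ref{ass:contr} holds. For $k>H$,
\[
z_j(k)=\beta\rho^{j-1}a(k-j),\qquad d_H(k)=4r\,\mathrm e_{i(k-H-1)},
\]
while $d_H(k)=0$ for $k\le H$.

Let $\mathcal G$ be the set of all $z$ whose components are multiples of $4r$ and satisfy $|z_j|_\infty\le\beta\rho^{j-1}$. Then
\[
|\mathcal G|=\prod_{j=1}^H\big(2\lfloor\rho^{j-1-H}\rfloor+1\big)^m\ge\rho^{-mH(H+1)/2}.
\]
A \emph{cell of index $i$} is an open ball of radius $2r$ in the coordinates $(z,d_H)$, centred at $(\bar z,4r\mathrm e_i)$ with $\bar z\in\mathcal G$. The cells are disjoint. Draw $\bar z^1,\dots,\bar z^{n_d}$ independently and uniformly from $\mathcal G$, call the corresponding cells \emph{marked}, and set
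\[
L(x)=\min\Big\{r,\ \min_i\norm{(z,d_H)-(\bar z^i,4r\mathrm e_i)}\Big\}.
\]
This loss satisfies Assumption~\ref{ass:loss}. It equals $r$ in a neighbourhood of every point outside the marked cells.

The index $i(k-H-1)$ is known at time $k-H$. A policy that knows $L$ can therefore choose $a(k-H),\dots,a(k-1)$ so that $L(x(k))=0$. It can do so at the times $k=H+1,2H+1,\dots$, of which $\lfloor(T-2)/H\rfloor\ge T/(2H)$ lie in the horizon. Thus $J^\star\le r-r/(2H)$. An $\eps$-optimal method has expected loss at most $r-r/(4H)$. Its expected number of visits to marked cells is therefore at least $T/(4H)$.

Suppose that the method makes at most $n_{\rm e}$ evaluations, and grant it a free evaluation at each visited state. Say that an index is \emph{found} once an evaluation falls in its marked cell. An evaluation tests at most one cell and reveals only whether that cell is marked. Given the history, the marked cell of an unfound index is uniform among the untested cells of that index. As long as fewer than $|\mathcal G|/2$ of them have been tested, a further test succeeds with probability at most $2/|\mathcal G|$. At most $2(n_{\rm e}+T)/|\mathcal G|$ indices receive $|\mathcal G|/2$ tests or more. Hence the expected number of found indices is at most $4(n_{\rm e}+T)/|\mathcal G|$.

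The state $x(k)$ lies in no cell for $k\le H$, and can lie only in a cell of index $i(k-H-1)$ for $k>H$. So the number of visits to marked cells is at most the number of found indices plus the number of repetitions in $i(0),\dots,i(T-1)$. The latter has expectation at most $T^2/(2n_d)=T/(8H)$. Therefore
\[
\frac T{4H}\le\frac{4(n_{\rm e}+T)}{|\mathcal G|}+\frac T{8H},
\qquad\text{that is,}\qquad n_{\rm e}\ge T\Big(\frac{|\mathcal G|}{32H}-1\Big).
\]
Together with~\eqref{eq:Hlow}, this proves~\eqref{eq:lower}.

For the last claim take $n_d=1$, so that the disturbance is constant. There are at most $T$ visits, and none unless the only index is found. It must therefore be found with probability at least $1/(4H)$. This gives $n_{\rm e}\ge|\mathcal G|/(16H)-T$, which implies~\eqref{eq:lower} for $T=T_\eps$.\smallskip

\emph{(ii)} Decreasing $\rho$ if necessary, we may take it rational. Consider a 3-CNF formula with $H^2$ variables, split into $H$ groups of $H$, and with $n_{\rm c}\le8H^6$ clauses. Partition $[-1,1]$ into $2^H$ equal intervals, labelled by the strings of $H$ bits. A vector $(a_1,\dots,a_H)\in[-1,1]^H$ then encodes an assignment.

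Let $M=4^{H+1}$ and $r=2^{-H-1}$. For an interval with midpoint $\bar a$, define the bump
\[
\tfrac12\big[\tanh(M(a_j-\bar a+r))-\tanh(M(a_j-\bar a-r))\big].
\]
It is nonnegative, at least $3/4$ at $\bar a$, and at most $\exp(-2^{H+2})$ outside the interval. For clause $i$, let $S_i$ be the sum of the bumps, at most $3\cdot2^H$ in number, whose group and label make a literal of the clause true. Set
\[
\psi(a_1,\dots,a_H)=\tanh\Big(M\Big[1-n_{\rm c}+\sum_i\tanh\big(M(S_i-\tfrac12)\big)\Big]\Big).
\]
If the encoded assignment violates clause $i$, then $S_i\le1/4$, and so $\psi<0$. At the midpoints encoding a satisfying assignment, every $S_i$ is at least $3/4$. The square bracket is then at least $1-2n_{\rm c}\exp(-2\cdot4^H)\ge1/2$, and so $\psi\ge3/4$. The function $\psi$ is a $\tanh$ network with three layers, whose size and weights are $2^{O(H)}$.

We embed it in~\eqref{eq:rnn} with $K=0$, $G_{\rm b}=1$ and $\bar v=0$. Let $\beta=(1-\rho)/2$. Use a register $z_1^+=\beta a$, $z_{j+1}^+=(\rho/2)z_j$ of length $H$, and a scalar state $d^+=\beta$ supplied by the constant disturbance. Three further blocks $y_1,y_2,y_3$ store the outputs of the three layers, multiplied by $\tau_1,\tau_2,\tau_3>0$. Each layer reads the preceding block, undoing its scaling, and takes its biases from $d$.

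Choose $\tau_1,\tau_2,\tau_3$ in turn as powers of two of order $2^{-\Theta(H)}$, so that the update of each block $y_i$ is $(\rho/6)$-Lipschitz in the Euclidean norm. The undisturbed map is then $\rho$-Lipschitz in the state and vanishes at the origin. Since $\rho+2\beta=1$, Assumption~\ref{ass:contr} holds.

We have $y_3(H+3)=\tau_3\psi(a(0),\dots,a(H-1))$. Take $T=H+4$, $L_{T-1}=(1-y_3)/2$, all other losses equal to zero, and $\eps=\tau_3/(8T)$. If the formula is satisfiable, $\eps$-optimal inputs give $\E\psi\ge1/2$. They therefore encode a satisfying assignment with probability at least $1/2$, and this can be checked directly. Since $b=2^{O(H)}$ and $\log(1/\eps)=\Theta(H)$, the supposed algorithm would decide satisfiability with bounded error in time $2^{o(H^2)}$.\smallskip

\emph{(iii)} Use the maximum norm on $\R^n$. Let $F(x,a)$ be the vector $(a,x_1,\dots,x_{n-1})$ with each component clipped to $[-|a|,|a|]$. It has the two stated properties. Draw $v$ uniformly from $\{-1,1\}^n$, and let $L(x)$ be the minimum of $1$ and the distance of $x$ from the set of cyclic shifts of $v$.

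A periodic input with values $\pm1$ makes the loss vanish from time $n$ on, so $J^\star\le1/4$. A $\frac14$-optimal method must therefore visit a state with $L<1$ with probability at least $1/2$. Until it evaluates or visits such a point, it behaves as it would for $L\equiv1$. A given point has $L<1$ for at most $n$ choices of $v$, because its sign pattern must be a cyclic shift of $v$. With $n_{\rm e}$ evaluations, this gives $(n_{\rm e}+4n)\,n\,2^{-n}\ge1/2$, which is the claimed bound. \done

\end{document}
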